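# Exact rates for removing subject effects with functional principal components

Claude

*Autonomous unpublished manuscript*

**Summary.** Yao and Lee (2006) remove within-subject correlation by subtracting a principal component reconstruction from each noisy curve. We determine how accurately this can be done when the mean and covariance are known and a curve is measured at $m$ equispaced points with normal errors. For curves with a square-integrable Lipschitz norm, and with the best number of components, the worst-case uniform error is of exact order $m^{-1/5}$ for integration scores and $m^{-1/6}$ for conditional expectation scores. If each score may be passed through an arbitrary function, which covers all term-by-term shrinkage and thresholding, the best order is $(\log m/m)^{1/4}$. A local smoother that ignores the covariance attains $(\log m/m)^{1/3}$. We obtain the corresponding exact rates for every Hölder exponent $\alpha>1/2$ and every $L^p$-loss on the design, $2\le p\le\infty$. The lower bounds come from explicit non-Gaussian processes, depending on $m$, with simple eigenvalues and bounded standardized scores.

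*Keywords*: Best linear prediction; Functional data; Lower bounds; Principal components; Shrinkage; Within-subject correlation

## 1. Introduction

Functional principal component analysis is routinely used to recover individual trajectories from noisy measurements. The scores are estimated by numerical integration, by shrinkage (Yao *et al.*, 2003) or by conditional expectation (Yao *et al.*, 2005), and are inserted in a truncated Karhunen–Loève expansion. Yao and Lee (2006) subtract the recovered trajectories from the observations to obtain *working data*. Their theorem 1 shows that these approach independent data uniformly over a subject's design points. The accompanying rate involves unspecified norms of the eigenfunctions and of the truncation error, so it does not reveal what accuracy is possible.

Much more is now known about estimating the components themselves (Zhou *et al.*, 2025; Holzmann and Wilk, 2026; Yan and Yao, 2026). For trajectories, Hörmann and Jammoul (2022) proved uniform consistency of a factor model reconstruction. Steinwart (2019) and Takhanov (2023) studied the noiseless Karhunen–Loève and Mercer expansions in strong norms, and Fischer and Steinwart (2020) obtained strong norm rates for kernel ridge regression over classes defined by the kernel. We know of no lower bound for principal component recovery of noisy Hölder curves beyond the ordinary regression rate of Stone (1982).

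In this paper we find the exact worst-case rates when the components are known and the design is equispaced. For every $p>2$ they are slower than the ordinary rate by a power of the number of measurements. The main result is that no term-by-term processing of the scores removes this loss, even if it is non-linear and is chosen with full knowledge of the law of the curves.

Several related phenomena are known. Linear estimators are suboptimal over spatially inhomogeneous classes (Nemirovski, 1985), and the Karhunen–Loève basis is poor for non-linear approximation of processes with jumps (Cohen and d'Ales, 1997). Our curves, however, are uniformly smooth and a linear smoother attains the ordinary rate. Closer to our example is the fact that keeping the $K$ largest Fourier coefficients can lose a factor $K^{1/2-1/p}$ in $L^p$ (Temlyakov, 1998; see also Konyagin and Temlyakov, 2003). That loss disappears under other weightings of the Fourier coefficients. To defeat all weightings at once, we adapt the averaged trace argument by which Enflo (1973) and Davie (1973) constructed Banach spaces without the approximation property.

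Section 2 describes the model and the reconstruction rules, and Section 3 states the results. The example is constructed in Section 4, and Section 5 contains concluding remarks. Proofs are in Appendix A.

## 2. Background

### 2.1. Model and working data

We consider one subject, observed as
$$Y_l=\mu(t_l)+X(t_l)+\varepsilon_l,\qquad t_l=l/m,\quad l=1,\ldots,m. \tag{1}$$
Here $X$ is a centred process on $[0,1]$, and the $\varepsilon_l$ are independent $\mathcal N(0,\sigma^2)$ variables that are independent of $X$. The covariance $G$ of $X$ has positive eigenvalues $\lambda_1\ge\lambda_2\ge\ldots$, eigenfunctions $\phi_k$ and scores $\xi_k=\int X\phi_k$. We treat $\mu$, $G$ and $\sigma$ as known, and put $\mu=0$.

For $\alpha>0$ and $r=\lceil\alpha\rceil-1$, let
$$\|f\|_{C^\alpha}=\max_{i\le r}\sup_t|f^{(i)}(t)|+\sup_{s\ne t}\frac{|f^{(r)}(s)-f^{(r)}(t)|}{|s-t|^{\alpha-r}} .$$
Let $\mathcal P_\alpha$ be the set of centred laws with $E\|X\|_{C^\alpha}^2\le1$. The case $\alpha=1$ corresponds to the moment condition in assumption (j) of Yao and Lee (2006).

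Write $\langle f,h\rangle=m^{-1}\sum_lf(t_l)h(t_l)$, and let $\|\cdot\|_p$ be the $L^p$-norm for the uniform distribution on the design. The ideal working data are $Y_l^*=Y_l-X(t_l)$. A reconstruction $\hat X$ gives $\hat Y_l^*=Y_l-\hat X(t_l)$, with risk
$$R_p(\hat X)=\big(E\|\hat Y^*-Y^*\|_p^2\big)^{1/2}=\big(E\|\hat X-X\|_p^2\big)^{1/2}.$$
For $p=\infty$ the loss is the one in result (13) of Yao and Lee (2006).

### 2.2. Estimation of scores

Let $\mathbf Y$ and $\boldsymbol\phi_k$ be the vectors of values on the design, and let $\mathbf G=(G(t_l,t_{l'}))$. Define
$$\zeta_k=\langle Y,\phi_k\rangle,\qquad \zeta_k^{\omega}=\lambda_k\boldsymbol\phi_k^{\mathrm T}(\mathbf G+\omega\mathbf I)^{-1}\mathbf Y,\quad \omega>0. \tag{2}$$

The *integration rule* is $\hat X=\sum_{k\le K}\zeta_k\phi_k$. Its scores are those of Yao and Lee (2006), with the grid started at $t_0=0$.

The *conditional expectation rule* is $\hat X=\sum_{k\le K}\zeta_k^{\sigma^2}\phi_k$. Its scores are the best linear predictors of the $\xi_k$, whatever the law of $X$.

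A *componentwise rule* is any reconstruction
$$\hat X=\sum_{k\le K}g_k(\tilde\zeta_k)\,\phi_k, \tag{3}$$
where $\tilde\zeta_k$ is either of the scores (2) and the $g_k$ are measurable functions. This class contains both rules above, every weighting of their terms, hard and soft thresholding, and the marginal posterior means $E(\xi_k\mid\zeta_k)$.

## 3. Limits of principal component reconstruction

### 3.1. Worst-case risks and a benchmark

We allow each rule to be tuned to the true law. Let
$$\mathcal R^{\rm cw}=\sup_{\mathcal P_\alpha}\ \inf_{\hat X}R_p(\hat X),$$
with the infimum over all componentwise rules. Define $\mathcal R^{\rm int}$ and $\mathcal R^{\rm ce}$ in the same way for the integration and conditional expectation rules, with the infimum over $K\ge0$. Put
$$\gamma=\alpha-\frac12+\frac1p,\qquad \ell_m=\begin{cases}1,&p<\infty,\\ \log m,&p=\infty.\end{cases}$$

A piecewise polynomial fit to the single curve makes no use of $G$. By the bounds (8) below, with $N=(m/\ell_m)^{1/(2\alpha+1)}$, it satisfies
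$$\sup_{\mathcal P_\alpha}R_p=O\{(\ell_m/m)^{\alpha/(2\alpha+1)}\}. \tag{4}$$

### 3.2. Exact rates

In both theorems, model (1) holds, $\alpha>\frac12$, $2\le p\le\infty$ and $\sigma>0$ are fixed, and $m\to\infty$.

*Theorem 1.* The best componentwise rule has worst-case risk
$$\mathcal R^{\rm cw}\asymp(\ell_m/m)^{\gamma/(2\gamma+1)}.$$
This order is attained by $\sum_{k\le K}\zeta_k^\omega\phi_k$, with $\omega=m(\ell_m/m)^{(2\alpha+1)/(2\gamma+1)}$ and $K$ sufficiently large.

*Theorem 2.* The two standard rules have worst-case risks
$$\mathcal R^{\rm ce}\asymp m^{-\gamma/(2\alpha+1)},\qquad 
\mathcal R^{\rm int}\asymp m^{-2\alpha\gamma/(4\alpha+1)}+(\ell_m/m)^{\gamma/(2\gamma+1)}.$$

The laws that give the lower bounds are very regular. Every path is a trigonometric polynomial with $\|X\|_{C^\alpha}\le1$, the positive eigenvalues are simple, and $|\xi_k|\le2\lambda_k^{1/2}$ for all $k$. Thus the customary condition $E\xi_k^4\le C\lambda_k^2$ does not prevent the loss. Table 1 lists two cases.

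**Table 1.** Worst-case uniform error of the working data

| Reconstruction | $\alpha=1$ | $\alpha=2$ |
|---|---|---|
| Conditional expectation | $m^{-1/6}$ | $m^{-3/10}$ |
| Integration | $m^{-1/5}$ | $(\log m/m)^{3/8}$ |
| Best componentwise rule | $(\log m/m)^{1/4}$ | $(\log m/m)^{3/8}$ |
| Local fit, bound (4) | $(\log m/m)^{1/3}$ | $(\log m/m)^{2/5}$ |

*Remark 1.* The loss in theorem 1 does not occur for Gaussian curves. If $X$ is Gaussian, the error of the untruncated conditional expectation rule is symmetric and independent of $\mathbf Y$. By convexity that rule then minimizes $R_p$ among all reconstructions, and so attains rate (4). Yao and Lee (2006) found little difference between normal and normal mixture scores in simulations with integrated squared error. This agrees with the case $p=2$, where $\gamma=\alpha$. The robustness fails for every $p>2$.

*Remark 2.* For $p>2$, the true error variance is the wrong value of $\omega$ in the worst case. When $\alpha=1$ and $p=\infty$, replacing $\sigma^2$ by $m^{-1/2}(\log m)^{3/2}$ improves the rate from $m^{-1/6}$ to $(\log m/m)^{1/4}$.

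*Remark 3.* The first term in $\mathcal R^{\rm int}$ is caused by aliasing in the Riemann sums. For $p=\infty$ it dominates exactly when $\alpha<(1+\sqrt2)/2$. For $\alpha<(1+\sqrt5)/4$ it makes the integration rule suboptimal even at $p=2$.

*Remark 4.* By conditioning, the lower bounds remain valid when $K$, $\omega$ and the $g_k$ are selected from independent subjects, for instance by an information criterion.

## 4. A process for which shrinkage creates spikes

Fix $\theta$ with $1/(\alpha+\frac12)<\theta<1$. Let $N=2^J$, where $J\ge7$ and $6N\le m$. For $6\le j\le J$ and $u,v\in\mathbb Z_2^j$, write $\chi_v(u)=(-1)^{u\cdot v}$. Lemma 2 provides disjoint sets $A_j,B_j\subset\mathbb Z_2^j$ with
$$|A_j|=2^{j-2},\quad |B_j|=2^{j-1},\quad \Big|\sum_{v\in A_j}\chi_v(u)\Big|+\Big|\sum_{v\in B_j}\chi_v(u)\Big|\le 9\cdot2^{j/2}\quad(u\ne0). \tag{5}$$

Put $M_j=2^{1+\lceil\theta j+(1-\theta)J\rceil}$. Then $2^{j+1}\le M_j\le 2N$ and $M_j\asymp N2^{-\theta(J-j)}$. Let $e_{ju}$, $u\in\mathbb Z_2^j$, enumerate the periodic Meyer wavelets of resolution $M_j$ with translation indices $2^j,\ldots,2^{j+1}-1$; see Appendix A.1. Different $j$ use different translation indices, so all these wavelets are orthonormal. Hence so are the functions
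$$\psi_{jv}=2^{-j/2}\sum_u\chi_v(u)\,e_{ju}.$$

Take random signs $s_j$ and uniform elements $U_j$ of $\mathbb Z_2^j$, all independent. With $x_j=c_0\,2^{J-j}N^{-\alpha-1/2}$, define
$$X_0=\sum_{j=6}^J s_jx_j\Big\{2\sum_{v\in A_j}\chi_v(U_j)\psi_{jv}-\sum_{v\in B_j}\chi_v(U_j)\psi_{jv}\Big\}. \tag{6}$$

Each of the two inner sums has a tall spike at the wavelet $e_{jU_j}$, and the spikes cancel exactly. Indeed, by properties (5), the coefficient of $e_{ju}$ in $X_0$ is $0$ for $u=U_j$ and is at most $Cx_j$ in absolute value otherwise. By inequality (10) below,
$$\|X_0\|_{C^\alpha}\le C\sum_jx_jM_j^{\alpha+1/2}\le Cc_0\sum_j2^{(J-j)\{1-\theta(\alpha+1/2)\}}\le Cc_0.$$
We fix $c_0\le\sigma/2$ small enough to make this at most $1$.

The coefficients of the $\psi_{jv}$ in equation (6) are uncorrelated. Those indexed by $B_j$ and by $A_{j+1}$ are equal in number, and all take the values $\pm x_j$. For $j<J$, match these two sets in any way, and replace each matched pair $\psi,\psi'$ by $(\psi\pm\psi')/\sqrt2$. Call the resulting collection $\mathcal C_j$. Also let
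$$\mathcal C_5=\{\psi_{6v}:v\in A_6\},\qquad \mathcal C_J=\{\psi_{Jv}:v\in B_J\}.$$
Together these form an eigenbasis $\{\phi_k\}$ for $X_0$, with eigenvalue $\lambda_k^0=x_j^2$ on $\mathcal C_j$. The scores equal $\pm x_j$ on $\mathcal C_5$ and $\mathcal C_J$, and lie in $\{0,\pm\sqrt2x_j\}$ otherwise.

This pairing links the levels. A rule that shrinks $\mathcal C_{j-1}$ and $\mathcal C_j$ by different average amounts uncovers the $j$th spike. An accurate rule must therefore leave even $\mathcal C_J$ almost unshrunk on average, and then it lets the noise through.

To make the eigenvalues simple, let $X=X_0$ with probability $\frac12$, and otherwise let $X=\sum_k\pm\eta_k\phi_k$ with independent signs. The $\eta_k\in(0,x_J)$ are distinct and so small that $\sum_k\eta_k\|\phi_k\|_{C^\alpha}\le1$. Then $X$ has the eigenfunctions $\phi_k$, with distinct eigenvalues $\lambda_k=(\lambda_k^0+\eta_k^2)/2$. The order of the collections is unchanged, and $|\xi_k|\le2\lambda_k^{1/2}$. The risk of any rule under $X$ is at least $2^{-1/2}$ times its risk under $X_0$.

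## 5. Concluding remarks

Under the smoothness condition of Yao and Lee (2006), with known components, their working data approach independent data at the exact worst-case rate $m^{-1/5}$. Changing the scores term by term can improve this to $(\log m/m)^{1/4}$ and no further. To reach the ordinary smoothing rate in the worst case, a reconstruction must leave the class (3).

Our results assume an equispaced design and normal errors. As is usual for worst-case bounds, the unfavourable law varies with $m$. The results neither contradict consistency for a fixed process nor give a lower bound for the final mean estimator, in which errors from different subjects can cancel.

## Appendix A

### A.1. Notation and standard facts

The positive constants $c$ and $C$ depend only on $\alpha$, $p$ and $\sigma$, and $m$ is large. Put $L=\|X\|_{C^\alpha}$ and $\nu=\sigma m^{-1/2}$.

*Piecewise polynomials.* Let $\pi$ be either Lebesgue measure or the uniform distribution on the design. Suprema over $t$ are taken on the support of $\pi$. For real $N\in[1,m]$, divide $[0,1]$ into $\lceil N\rceil$ equal cells, closed on the right. A polynomial $P$ of degree at most $r$ satisfies, on each cell $I$,
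$$\sup_{t\in I}P(t)^2\le CN\int_IP^2\,d\pi. \tag{7}$$
For Lebesgue measure this follows by scaling. For the design it is immediate when $I$ contains a bounded number of points, and follows from Markov's polynomial inequality otherwise.

Let $Q$ be the orthogonal projection in $L^2(\pi)$ onto the piecewise polynomials of degree at most $r$. By inequality (7), its kernel $q$ is bounded by $CN$, and it vanishes between different cells. Hence $Q$ is bounded in the supremum norm. Together with Taylor's formula, this gives
$$\sup_t\int q(t,s)^2\,d\pi(s)\le CN,\qquad \sup_t|(f-Qf)(t)|\le CN^{-\alpha}\|f\|_{C^\alpha}. \tag{8}$$

*Norms.* By Hölder's inequality, a random function $f$ satisfies
$$E\|f\|_2^2\le CN^{-2\alpha},\quad E\|f\|_\infty^2\le CN^{1-2\alpha}\quad\Longrightarrow\quad E\|f\|_p^2\le CN^{-2\gamma}. \tag{9}$$
A centred normal vector on the design with variances at most $CN/m$ has $E\|\cdot\|_p^2\le CN\ell_m/m$.

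*Wavelets.* Meyer's wavelet $\Psi$ is a real Schwartz function (Meyer, 1992). For $M=1,2,4,\ldots$ and $0\le i<M$, the functions $M^{1/2}\sum_{z\in\mathbb Z}\Psi\{M(t+z)-i\}$ are orthonormal on $[0,1]$ and have integral zero. They are trigonometric polynomials of degree at most $4M/3$.

When $M\le2N$ and $6N\le m$, their products have degree less than $m$. They are then orthonormal, and orthogonal to constants, for $\langle\cdot,\cdot\rangle$ as well. Rapid decay of $\Psi$ gives $\sum_u|e_{ju}(t)|\le CM_j^{1/2}$ and $\|e_{ju}\|_1\le CM_j^{-1/2}$. Bernstein's and Hölder's inequalities now yield
$$\Big\|\sum_ua_ue_{ju}\Big\|_{C^\alpha}\le CM_j^{\alpha+1/2}\max_u|a_u|, \tag{10}$$
$$|\langle f,e_{ju}\rangle|\le CM_j^{1/p-1/2}\|f\|_p. \tag{11}$$

### A.2. Auxiliary results and proofs of the main theorems

The first lemma supplies all the upper bounds. Inequality (13) in its proof is a bound of a familiar type for regularized Christoffel functions; compare Pauwels *et al.* (2018).

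*Lemma 1.* Let $X$ have law in $\mathcal P_\alpha$, and let $(\lambda_k,\phi_k,\xi_k)$ be its principal components in $L^2(\pi)$. For $N\in[1,m]$ put $\tau=N^{-2\alpha-1}$. Suppose that the weights $b_k$, finitely many of which are non-zero, satisfy
$$\max\{\tau b_k^2,\ \lambda_k(1-b_k)^2\}\le\min(\lambda_k,\tau).$$
Then $H=X-\sum_kb_k\xi_k\phi_k$ satisfies
$$\sup_tEH(t)^2\le CN^{-2\alpha},\qquad E\sup_tH(t)^2\le CN^{1-2\alpha}.$$
Moreover $\sup_t\sum_kb_k^2\phi_k(t)^2\le CN$.

*Proof.* We have $E\{\xi_k(X-QX)(t)\}=\lambda_k(\phi_k-Q\phi_k)(t)$. Bessel's inequality for the orthonormal variables $\lambda_k^{-1/2}\xi_k$ gives
$$\sum_k\lambda_k(\phi_k-Q\phi_k)(t)^2\le E(X-QX)(t)^2\le CN^{-2\alpha}. \tag{12}$$
Bessel's inequality in $L^2(\pi)$, applied to $q(t,\cdot)$, gives $\sum_k(Q\phi_k)(t)^2\le CN$. Hence
$$\sup_t\sum_k\min(\lambda_k,\tau)\,\phi_k(t)^2\le CN^{-2\alpha}. \tag{13}$$

By Mercer's theorem, $EH(t)^2=\sum_k(1-b_k)^2\lambda_k\phi_k(t)^2$. The first and third assertions follow from inequality (13). Integrating the third gives $\sum_kb_k^2\le CN$.

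For the second assertion, write
$$H=QH+(X-QX)-\sum_kb_k\xi_k(\phi_k-Q\phi_k).$$
The bounds (8) and (12) and the Cauchy–Schwarz inequality give
$$\sup_tH(t)^2\le CN\int H^2d\pi+CN^{-2\alpha}\Big(L^2+\sum_kb_k^2\xi_k^2/\lambda_k\Big).$$
Taking expectations completes the proof. ∎

The next lemma uses a standard character sum from the theory of bent functions.

*Lemma 2.* For $j\ge6$ there are disjoint sets $A_j$ and $B_j$ with properties (5).

*Proof.* Write $j=2h+d$ with $d\in\{2,3\}$ and $h\ge2$. Identify $\mathbb Z_2^j$ additively with $F\times F\times\mathbb Z_2^d$, where $F$ is the field of order $2^h$. Choose additive surjections $\Lambda:F\to\mathbb Z_2^2$ and $\Lambda':\mathbb Z_2^d\to\mathbb Z_2^2$. Give $v=(v_1,v_2,v_3)$ the colour $\Lambda(v_1v_2)+\Lambda'(v_3)$. Each of the four colour classes has $2^{j-2}$ elements.

Let $\chi'$ be a non-trivial character of $\mathbb Z_2^2$. As $v_1$ varies, the map $v_2\mapsto\chi'\{\Lambda(v_1v_2)\}$ runs once through the characters of $F$. In $\sum_v\chi'(\text{colour of }v)\chi_v(u)$, the sum over $v_2$ therefore vanishes for all but one $v_1$. The total is at most $2^{h+d}\le3\cdot2^{j/2}$ in absolute value.

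Now expand the indicator of a colour class in the four characters of $\mathbb Z_2^2$. For $u\ne0$ the trivial character contributes nothing, so the sum of $\chi_v(u)$ over the class is at most $3\cdot2^{j/2}$ in absolute value. Take one class for $A_j$ and the union of two others for $B_j$. ∎

For the next two lemmas the data are generated by $X_0$. The $\phi_k$ are orthonormal on the design, so the variables $\zeta_k-\xi_k$ are independent $\mathcal N(0,\nu^2)$ and are independent of all the $s_j$ and $U_j$. Consider odd functions $g_k$, and put
$$f=\sum_kg_k(\zeta_k)\phi_k-X_0,\qquad R_0=(E\|f\|_p^2)^{1/2}.$$
We may assume that $R_0<\infty$, so that each $g_k(\zeta_k)$ is square integrable.

For standard normal $z$, the map $\xi\mapsto Eg_k(\xi+\nu z)$ is odd, and $|\xi_k|$ has only one non-zero value. Consequently there are constants $b_k$ such that
$$E\{g_k(\zeta_k)\mid s_6,U_6,\ldots,s_J,U_J\}=b_k\xi_k. \tag{14}$$
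Let $\beta_j$ be the average of $b_k$ over $\mathcal C_j$.

*Lemma 3.* $R_0\ge cN^{-\gamma}|1-\beta_J|$. The same bound holds if a random function that is orthogonal on the design to all the $e_{ju}$ is added to $f$.

*Proof.* Only the inner products $\langle f,e_{ju}\rangle$ will be used, which accounts for the second statement.

Define a linear operator $W$ by $W\phi_k=b_k\phi_k$. For either member $\psi$ of a matched pair, $\langle W\psi,\psi\rangle$ is the mean of the two corresponding $b_k$. Thus $\langle W\psi_{jv},\psi_{jv}\rangle$ has average $\beta_{j-1}$ over $A_j$ and average $\beta_j$ over $B_j$.

Recall that $\langle X_0,e_{jU_j}\rangle=0$, and note that $E\{\chi_v(U_j)e_{jU_j}\}=2^{-j/2}\psi_{jv}$. Equation (14) and the independence of the signs give
$$\begin{aligned}E\{s_j\langle f,e_{jU_j}\rangle\}&=E\{s_j\langle WX_0,e_{jU_j}\rangle\}\\&=x_j2^{-j/2}\big(2|A_j|\beta_{j-1}-|B_j|\beta_j\big)=x_j2^{j/2-1}(\beta_{j-1}-\beta_j).\end{aligned}$$
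Also
$$x_j2^{j/2}M_j^{1/2-1/p}\ge cN^{-\gamma}2^{(1-\theta)(J-j)/2}. \tag{15}$$
Inequality (11) therefore implies
$$|\beta_{j-1}-\beta_j|\le CR_0N^\gamma2^{-(1-\theta)(J-j)/2},\qquad 6\le j\le J.$$

If $\phi_k=\psi_{6v}\in\mathcal C_5$, then $E\{s_6\chi_v(U_6)\langle f,\phi_k\rangle\}=2x_6(b_k-1)$. This $\phi_k$ is a combination of $64$ wavelets with coefficients $\pm\frac18$. Inequalities (11) and (15) thus give $|1-\beta_5|\le CR_0N^\gamma$. Adding all these bounds proves the lemma, because $\theta<1$. ∎

*Lemma 4.* If $N\ge m^{1/(2\alpha+1)}$, then $R_0\ge c|\beta_J|(N/m)^{1/2}$. If also $p=\infty$, then $R_0\ge c|\beta_J|(N\log N/m)^{1/2}$.

*Proof.* Index $\mathcal C_J$ by $v\in B_J$, and write $x=x_J$ and $\epsilon_v=-s_J\chi_v(U_J)$. Then $\xi_v=\epsilon_vx$ and $\zeta_v=\epsilon_v(x+\nu z_v)$. The $z_v$ are independent standard normal variables, independent of all the $s_j$ and $U_j$ and of the other $\zeta_k$.

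Since $c_0\le\sigma/2$, we have $\delta=2x/\nu\le1$. Put
$$h_v=g_v(x+\nu z_v),\qquad y_v=\{1-\exp(-\delta z_v-\delta^2/2)\}/\delta .$$
Then $Ey_v=0$, $Ey_v^2=(e^{\delta^2}-1)/\delta^2\le2$ and $Ey_v^4\le C$. A shift of the normal density gives
$$E(h_vy_v)=\{Eg_v(x+\nu z_v)-Eg_v(-x+\nu z_v)\}/\delta=\nu b_v.$$
By the Cauchy–Schwarz inequality,
$$R_0^2\ge E\|f\|_2^2\ge\sum_{v\in B_J}E(h_v-x)^2\ge\frac{\nu^2}2\sum_{v\in B_J}b_v^2\ge\frac{\nu^2N\beta_J^2}4 .$$
This is the first assertion.

For $p=\infty$ we use the Riesz products
$$D_u=\prod_{v\in B_J}\{1+\kappa\chi_v(u)y_v\},\qquad \kappa=(\log N/N)^{1/2},\quad u\in\mathbb Z_2^J.$$
Because $|1-t|\le1-t+2t^2$ for $t\ge0$,
$$E\big|\{1+\kappa\chi_v(u)y_v\}\{1+\kappa\chi_v(u')y_v\}\big|\le1+\kappa^2\chi_v(u+u')Ey_v^2+C\kappa^4 .$$
Multiply over $v$ and use $1+t\le e^t$ and properties (5). This gives $E|D_uD_{u'}|\le C$ for $u\ne u'$, and $ED_u^2\le CN$. Hence $Z=N^{-1}\sum_u|D_u-1|$ satisfies $EZ^2\le C$.

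The variable $-s_J\langle f,e_{J,u+U_J}\rangle$ equals $N^{-1/2}\sum_{v\in B_J}\chi_v(u)h_v$ plus a term that is independent of the $z_v$. We have $ED_u=1$ and $E\{(D_u-1)h_v\}=\kappa\chi_v(u)\nu b_v$. Therefore
$$E\{-s_J\langle f,e_{J,u+U_J}\rangle(D_u-1)\}=\tfrac12\kappa\nu N^{1/2}\beta_J .$$
Averaging over $u$ and applying inequality (11), we obtain
$$\tfrac12\kappa\nu N^{1/2}|\beta_J|\le CN^{-1/2}E(\|f\|_\infty Z)\le CN^{-1/2}R_0,$$
which is the second assertion. ∎

#### A.2.1. Proof of theorem 1

Put $N_*=(m/\ell_m)^{1/(2\gamma+1)}$, so that $N_*^{-\gamma}=(N_*\ell_m/m)^{1/2}$. For large $m$,
$$m^{1/(2\alpha+1)}\le N_*\le m^{1/(2\alpha)}=o(m).$$

*Upper bound.* Let $N\in[1,m]$, $\tau=N^{-2\alpha-1}$ and $\omega=m\tau$. As $K$ increases, Mercer's theorem shows that $\sum_{k\le K}\zeta_k^\omega\boldsymbol\phi_k$ converges in mean square to $\mathbf G(\mathbf G+\omega\mathbf I)^{-1}\mathbf Y$. It suffices to bound the risk of this limit.

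Let $\pi$ be the uniform distribution on the design. The covariance operator in $L^2(\pi)$ is $\mathbf G/m$. In its eigenbasis, the limit multiplies a component with eigenvalue $\lambda$ by $\lambda/(\lambda+\tau)$. These weights satisfy the hypothesis of lemma 1.

The error is thus the sum of $-H$ and a centred normal vector with variances $\nu^2\sum_kb_k^2\phi_k(t)^2\le CN/m$. By lemma 1 and implication (9),
$$R_p\le C\{N^{-\gamma}+(N\ell_m/m)^{1/2}\}. \tag{16}$$
Taking $N=N_*$ gives the stated rate and the stated $\omega$.

*Lower bound.* Use the process $X$ of Section 4, with $N$ the least power of 2 that is not below $N_*$. Its eigenfunctions are orthonormal on the design, so
$$\zeta_k^\omega=\frac{\lambda_k}{\lambda_k+\omega/m}\,\zeta_k. \tag{17}$$
Every rule (3) therefore has the form $\sum_kg_k(\zeta_k)\phi_k$, with $g_k=0$ for omitted terms.

It suffices to bound the risk under $X_0$. The law of $(X_0,\varepsilon)$ is symmetric, so the functions $z\mapsto-g_k(-z)$ give the same risk as the $g_k$. By the triangle inequality, replacing every $g_k$ by its odd part does not increase the risk.

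If $\beta_J\le\frac12$, lemma 3 gives $R_0\ge cN^{-\gamma}$. Otherwise lemma 4 gives $R_0\ge c(N\ell_m/m)^{1/2}$, since $\log N\asymp\log m$. Both bounds are of order $N_*^{-\gamma}$. ∎

#### A.2.2. Proof of theorem 2

*Conditional expectation rule.* Take $N=(m/\sigma^2)^{1/(2\alpha+1)}$ in inequality (16), so that $\omega=\sigma^2$. The second term is then $O(N^{-\alpha}\ell_m^{1/2})=O(N^{-\gamma})$, which proves the upper bound.

For the lower bound, use the process of Section 4 with $N$ the least power of 2 that is not below $m^{1/(2\alpha+1)}$. On $\mathcal C_J$ we have $\lambda_k\le x_J^2\le\nu^2$. Equation (17) gives $\beta_J\le\frac12$ for every $K$, and lemma 3 gives $R_0\ge cN^{-\gamma}$.

*Integration rule, upper bound.* Let $N=\min\{N_*,m^{2\alpha/(4\alpha+1)}\}$. Then
$$N^{\alpha+1/2}m^{-\alpha}\le N^{-\alpha},\qquad N^{1/2}m^{-1}\le N^{-\alpha},\qquad (N\ell_m/m)^{1/2}\le N^{-\gamma}. \tag{18}$$
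Let $K$ be the number of eigenvalues exceeding $\tau=N^{-2\alpha-1}$. Apply lemma 1 with Lebesgue measure and $b_k=\mathbf 1(k\le K)$. The error is
$$\hat X-X=-H+\sum_{k\le K}d_k\phi_k+\sum_{k\le K}\langle\varepsilon,\phi_k\rangle\phi_k,\qquad d_k=\langle X,\phi_k\rangle-\xi_k. \tag{19}$$
By implication (9), $E\|H\|_p^2\le CN^{-2\gamma}$.

Consider $h=\sum_{k\le K}a_k\phi_k$ with $\sum_ka_k^2=1$. We claim that
$$\sup_t|h(t)|\le CN^{1/2},\qquad \|h\|_{C^\alpha}\le N^{\alpha+1/2},\qquad \|h\|_2\le C. \tag{20}$$
The first bound follows from lemma 1. For the second, write $h=E(VX)$ with $V=\sum_ka_k\xi_k/\lambda_k$, and note that $EV^2\le1/\tau$. For the third, apply inequalities (7) and (8) with Lebesgue measure and $m$ cells. They give $\|h\|_2\le C(1+m^{-\alpha}\|h\|_{C^\alpha})$, which is bounded by the first of inequalities (18).

The product $F=Xh$ satisfies $\sup|F|\le CLN^{1/2}$ and $\|F\|_{C^\alpha}\le CLN^{\alpha+1/2}$. The interpolation inequality for derivatives gives, for $i\le r$,
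$$\sup|F^{(i)}|\le C\big(N^i\sup|F|+N^{i-\alpha}\|F\|_{C^\alpha}\big)\le CLN^{i+1/2}.$$
By the Euler–Maclaurin formula and inequalities (18),
$$\Big|\frac1m\sum_lF(t_l)-\int_0^1F\Big|\le C\sum_{i=1}^rm^{-i}\sup|F^{(i-1)}|+Cm^{-\alpha}\|F\|_{C^\alpha}\le CLN^{-\alpha}.$$
For $r\ge1$ the remainder bound holds because the periodic Bernoulli function has integral zero on each grid cell. For $r=0$ it is immediate.

The left-hand side is $|\sum_ka_kd_k|$, and the bound holds for all unit vectors $(a_k)$ simultaneously. Hence $\sum_kd_k^2\le CL^2N^{-2\alpha}$. By the bounds (20), the second term in equation (19) satisfies the hypotheses of implication (9).

The last term is normal. Its variance at $t$ is
$$\nu^2\Big\|\sum_{k\le K}\phi_k(t)\phi_k\Big\|_2^2\le C\nu^2\sum_{k\le K}\phi_k(t)^2\le CN/m .$$
Altogether $R_p\le CN^{-\gamma}$, as required.

*Integration rule, lower bound.* Theorem 1 gives $\mathcal R^{\rm int}\ge cN_*^{-\gamma}$. For the other term, let $N$ be the least power of 2 that is not below $m^{2\alpha/(4\alpha+1)}$. Put $\rho=N^{\alpha+1/2}m^{-\alpha}$, so that $\rho\asymp N^{-\alpha}\to0$.

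Let $e_*$ be the wavelet of resolution $2N$ and translation index $0$, which was not used in Section 4. Define
$$\phi_*(t)=(1-\rho^2)^{1/2}e_*(t)+\sqrt2\,\rho\cos(2\pi mt),\qquad X_1=X_0+c_0s'+\sqrt2\,x_Js''\phi_*,$$
where $s'$ and $s''$ are further independent signs. Since $x_J\|\phi_*\|_{C^\alpha}\le Cc_0$, we have $\|X_1\|_{C^\alpha}\le1$ for small $c_0$.

The functions $1$ and $\phi_*$ are additional eigenfunctions, with eigenvalues $c_0^2$ and $2x_J^2$. Make the eigenvalues simple by the mixture of Section 4, so that $\phi_*$ precedes all of $\mathcal C_J$. Again it suffices to bound the risk $R_1$ under $X_1$.

On the design, $\phi_*=(1-\rho^2)^{1/2}e_*+\sqrt2\rho$. The two new eigenfunctions are therefore orthogonal there to all the $e_{ju}$, and they do not alter the other integration scores.

If $\phi_*$ is not among the first $K$ eigenfunctions, then $\beta_J=0$, and lemma 3 gives $R_1\ge cN^{-\gamma}$.

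If it is among them, then
$$\langle\hat X-X_1,e_*\rangle=(1-\rho^2)^{1/2}\big(\langle Y,\phi_*\rangle-\sqrt2\,x_Js''\big).$$
Consequently
$$E\{s'\langle\hat X-X_1,e_*\rangle\}=\sqrt2\,c_0\,\rho(1-\rho^2)^{1/2}.$$
Inequality (11), which holds equally for $e_*$, gives $R_1\ge c\rho N^{1/2-1/p}\ge cN^{-\gamma}$.

Thus every $K$ has risk at least $cm^{-2\alpha\gamma/(4\alpha+1)}$. ∎
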